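# How Long It Takes to Recover the Initial Values of a Trawl Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** The path of an integer-valued trawl process shows every jump, but not how the initial value splits among the jump magnitudes. For non-negative processes, Shephard and Yang enclosed these missing initial values between bounds that eventually meet. We study the time needed for exact recovery when the total intensity $\lambda$ is large and at least two magnitudes occur. Their bounds need a time exponential in $\lambda$. With known parameters, and a lifetime law that has finite variance and is not purely singular, the optimal time has order $\lambda$, and we find the exact limit of the best success probability. If in addition the process is non-negative, with finitely many sizes and a lifetime density, we find the exact local minimax limit for unknown parameters. If instead two magnitudes occur with both signs and the Lévy measure is unknown, the optimal time for exponential trawls has order $\lambda^2$. The main lower bounds come from a construction which shows that a trawl process plus a constant can be close in total variation to another trawl process.

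## 1 Introduction

Integer-valued trawl processes [1] are stationary models built from events that arrive at Poisson times and later expire. They are signed and weighted sums of $\mathrm M/G/\infty$ queues. Shephard and Yang [14] developed their likelihood theory under continuous observation, concentrating on the exponential trawl. Later work includes composite likelihoods [2, 10] and nonparametric estimation of the trawl [13]. The related queueing literature estimates $G$ from queue lengths or from unmatched arrivals and departures [4, 5, 6]. As Goldenshluger [5] notes, these two kinds of data differ only by the initial state.

Shephard and Yang single out the missing initial values as the feature that separates trawl likelihoods from marked point process likelihoods. Their Proposition 1 shows that, for non-negative processes, these values are eventually revealed. It gives no rate, and we know of no later rate or lower bound for the problem. One obstacle is that a general trawl has no usable likelihood. For this reason the lower bounds in [5], which concern $G$, are proved for a Gaussian substitute.

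In this paper we obtain lower bounds for the process itself, together with estimators that match them. Fix the trawl and the size distribution, and let the total intensity $\lambda$ grow. The observation time needed is as follows.

| Setting | Time | Result |
|---|---|---|
| Non-negative process, until the bounds of [14] meet | at least $e^{c\lambda}$ | Proposition 1 |
| Known parameters, finite-variance lifetimes that are not purely singular | order $\lambda$, exact limit | Theorem 2 |
| Unknown parameters, exponential trawl, two magnitudes with both signs | order $\lambda^2$ | Theorem 3 |
| Non-negative sizes of finite variance, lifetime tail $\sim cs^{-\alpha}$ with $1<\alpha<2$ | order $\lambda^{1/(\alpha-1)}$ | Proposition 2 |
| Unknown parameters, finitely many positive sizes, finite-variance lifetime density | order $\lambda$, exact limit | Theorem 4 |

The closest ideas come from other subjects. Holroyd and Soo [7] and Peres and Sly [12] ask whether a point deleted from a perturbed lattice can be detected. Peres and Sly conceal it by relabelling points along a random path and bounding a second moment, and our construction is a stationary, quantitative relative of theirs. The integer that we conceal is analogous to the flux of a permutation of points on the line [3]. Our Gaussian limit is the integer least squares problem, whose best success probability is known [16].

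Section 2 sets up the problem and treats recovery with certainty. Section 3 presents the construction. Section 4 applies it to general trawl processes, and Section 5 to non-negative ones. Section 6 concludes. All proofs are in the Appendix.

## 2 Trawl Processes and Their Initial Values

### 2.1 Definition

Events of size $y\in\mathbb Z\setminus\{0\}$ arrive as independent Poisson processes on $\mathbb R$ with rates $\nu(y)=\lambda\pi(y)$, where $\pi$ is a probability distribution. Each event has an independent lifetime $S>0$ with law $G$ and mean $\mu<\infty$. This corresponds to the trawl
$$\{(x,s):s\le0,\ 0\le x<\mathbb P(S>-s)\},$$
and every trawl in this paper has this form. The exponential trawl has $\mathbb P(S>s)=e^{-\phi s}$.

Let $C_t^{(y)}$ count the events of size $y$ alive at time $t$. The trawl process is
$$Y_t=\sum_{y\in\mathcal Y}yY_t^{(y)},\qquad Y_t^{(y)}=C_t^{(y)}-C_t^{(-y)},$$
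where $\mathcal Y=\{y\ge1:\pi(y)+\pi(-y)>0\}$ is the set of magnitudes. We assume throughout that $|\mathcal Y|\ge2$. The process is *non-negative* if $\pi$ charges only positive sizes.

Both signs can be described at once. Let $H$ be a finite measure on $\mathbb R$ with a finite first moment, and put
$$Z_t^H=\sum_{(a,x)}\left(1_{\{a\le t\}}-1_{\{a+x\le t\}}\right),\tag{1}$$
where the sum is over a Poisson process with intensity $\mathrm da\,H(\mathrm dx)$. The point $(a,x)$ causes an upward jump at $a$ and a downward jump at $a+x$, so negative events are the points with $x<0$. The $Y^{(y)}$ are independent, and
$$Y^{(y)}=Z^{\lambda H_y},\qquad H_y=\pi(y)G+\pi(-y)\check G,$$
where $\check G$ is the law of $-S$.

### 2.2 The Missing Initial Values

We observe $\mathcal F_T=\sigma(Y_t:0\le t\le T)$. The jumps determine each $Y^{(y)}$ up to its starting point, so the target is
$$\mathbf K=(K_y)_{y\in\mathcal Y},\qquad K_y=Y_0^{(y)}.$$
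In the non-negative case $K_y=C_0^{(y)}$. An estimator $\hat{\mathbf K}$ is any $\mathcal F_T$-measurable integer vector.

Let $\mathbb L$ be the lattice of finitely supported $\mathbf k\in\mathbb Z^{\mathcal Y}$ with $\sum_yyk_y=0$. For $\mathbf k\in\mathbb L$, adding $k_y$ to each path $Y^{(y)}$ changes $\mathbf K$ to $\mathbf K+\mathbf k$ and leaves the data unchanged.

We write $\mathbf 1^{(y)}$ for the $y$-th unit vector, and a bar for a time average over $[0,T]$. We shall often use two observable quantities:
$$N_y=\#\{0<t\le T:\Delta Y_t=y\},\qquad M_y=\bar Y^{(y)}-K_y .$$

### 2.3 Recovery with Certainty

For a non-negative process, the lower bound of [14] for $K_y$ is the observable quantity $\max_{0\le t\le T}(C_0^{(y)}-C_t^{(y)})$. It becomes exact only when $C^{(y)}$ reaches zero.

**Proposition 1.** *Let $Y$ be non-negative, let $y\ne y'$ belong to $\mathcal Y$, and put $\rho=\lambda\pi(y)\mu$.*

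1. *For any trawl, the bounds of [14] for $K_y$ meet by time $T$ with probability at most $(1+\lambda T)e^{-\rho}$.*
2. *Suppose $G$ has a density that is positive almost everywhere on $(0,\infty)$. If some estimator is almost surely correct on an event $E\in\mathcal F_T$, then*
$$\mathbb P(E)\le(1+\lambda T)\,\mathbb P(\mathrm{Poisson}(\rho)<y').$$

For such trawls, then, no refinement of the bounds avoids an exponential wait. From now on we allow a probability of error.

## 3 Adding a Constant to a Trawl Process

Consider a process that alternates between $0$ and $1$. It can be read as a string of positive events, one for each visit to $1$. After subtracting $1$ it can be read as a string of negative events. The two readings have the same jumps. The next theorem says that either string can be concealed among Poisson events for a long time. We identify a function $\delta$ with the signed measure $\delta(x)\mathrm dx$.

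**Theorem 1 (Shift of Level).** *Suppose that, for some $m\in\mathbb R$ and $c_0,\beta>0$,*
$$\int\delta(x)\,\mathrm dx=0,\quad\int x\delta(x)\,\mathrm dx=1,\quad(x-m)\delta(x)\ge0,\quad|\delta(x)|\le c_0e^{-\beta|x|}.\tag{2}$$
*There is a constant $C_\delta$, depending only on $\delta$, such that for every integer $k\ne0$, all $T\ge1$ and $r\ge2|k|$, and every $H\ge r|\delta|$,*
$$d_{\mathrm{TV}}\Big((Z_t^H+k)_{0\le t\le T},\ (Z_t^{H+k\delta})_{0\le t\le T}\Big)\le C_\delta|k|\frac{\sqrt T}{r}.$$

**Example 1.** Take the Skellam exponential-trawl process with parameters $(\nu^+,\nu^-,\phi)$, and let $\delta(x)=\frac12\phi^2\operatorname{sgn}(x)e^{-\phi|x|}$. Suppose $\phi T\ge1$ and $\nu^\pm\ge\phi$. After rescaling time, Theorem 1 shows that this process plus $1$ is within
$$C\,\frac{\phi\sqrt{\phi T}}{\min(\nu^+,\nu^-)}$$
of the process with parameters $(\nu^++\phi/2,\ \nu^--\phi/2,\ \phi)$, where $C$ is an absolute constant. For fixed $\phi$ and $\nu^\pm$ of order $\lambda$, the two are therefore indistinguishable when $T=o(\lambda^2)$. This range is sharp, since the statistic in Appendix A.5 separates them when $T/\lambda^2\to\infty$.

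## 4 Recovery for General Trawl Processes

### 4.1 Known Parameters

When $\nu$ and $G$ are known, the best estimator is the mode of $\mathbb P(\mathbf K=\cdot\mid\mathcal F_T)$. For the exponential trawl this distribution is given by the smoother of [14]. We can find its limiting performance even where no smoother is available.

Let $h_y$ be the density of the absolutely continuous part of $H_y$, and define
$$v_y=\min_m\int(x-m)^2h_y(x)\,\mathrm dx,\qquad\langle\mathbf u,\mathbf w\rangle=\sum_y\frac{u_yw_y}{v_y},\qquad\|\mathbf u\|^2=\langle\mathbf u,\mathbf u\rangle.$$
For $\tau>0$, let $\mathbf W$ have independent coordinates $W_y\sim N(0,v_y/\tau)$.

**Theorem 2.** *Fix $\pi$ and $G$, where $\mathbb ES^2<\infty$ and $G$ is not purely singular. If $\lambda\to\infty$ and $T/\lambda\to\tau\in(0,\infty)$, then*
$$\sup_{\hat{\mathbf K}}\mathbb P(\hat{\mathbf K}=\mathbf K)\longrightarrow p(\tau)=\mathbb P\left(2\langle\mathbf W,\mathbf k\rangle\le\|\mathbf k\|^2\text{ for all }\mathbf k\in\mathbb L\right).$$

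**Remark 1.** The event on the right holds if every $|W_y|\le1/2$, and it implies $2|\langle\mathbf W,\mathbf k\rangle|\le\|\mathbf k\|^2$. Hence, for any non-zero $\mathbf k\in\mathbb L$,
$$1-\frac4\tau\sum_yv_y\le p(\tau)\le2\Phi\left(\tfrac12\sqrt\tau\|\mathbf k\|\right)-1,$$
where $\Phi$ is the standard normal distribution function. So $p$ rises from $0$ to $1$. The theorem needs no smoothness of $G$, and it allows negative events and infinitely many sizes. The singular part of $G$ contributes nothing to $v_y$.

### 4.2 Unknown Lévy Measure

In Example 1, a change of level was absorbed by a change of Lévy measure. When that measure is unknown, this multiplies the recovery time by $\lambda$. Let
$$\mathcal N_\lambda=\{\nu:\lambda\pi/2\le\nu\le2\lambda\pi\}.$$

**Theorem 3.** *Suppose $\pi(\pm y_1)>0$ and $\pi(\pm y_2)>0$ for two distinct magnitudes $y_1,y_2$. Let $\mathcal G$ be either a single law with a density $g(s)\le c_0e^{-\beta s}$, where $\beta>0$, or the family of exponential laws with $\phi$ in a compact subinterval of $(0,\infty)$. There is $C=C(\pi,\mathcal G)$ such that, for all $\lambda,T\ge1$,*
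$$1-C\frac{\lambda^2}{T}\ \le\ \sup_{\hat{\mathbf K}}\ \inf_{\nu\in\mathcal N_\lambda,\,G\in\mathcal G}\mathbb P_{\nu,G}(\hat{\mathbf K}=\mathbf K)\ \le\ C\frac{\sqrt T}{\lambda}.$$

## 5 Recovery for Non-negative Trawl Processes

### 5.1 An Estimator That Uses No Parameters

An attraction of the bounds in [14] is that they use neither $\nu$ nor $G$. This can be retained without the exponential wait. By Little's law [11], $\bar Y^{(y)}$ is close to $\mu N_y/T$, with the same $\mu$ for all sizes. Eliminating $\mu$ by means of the observed $\bar Y$ suggests
$$K_y^*=\text{the integer nearest to }\ \frac{N_y}{\sum_zzN_z}\,\bar Y-M_y .$$

**Proposition 2.** *Let $Y$ be non-negative with $m_2=\sum_yy^2\pi(y)<\infty$. For every trawl and all $\lambda,T>0$,*
$$\mathbb P(\mathbf K^*\ne\mathbf K)\le e^{-\lambda T}+32m_2\lambda\,\frac{\mathbb E[S\min(S,T)]+\mu^2}{T}.$$
*Conversely, every estimator, even one that uses $\nu$ and $G$, satisfies*
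$$\mathbb P(\hat{\mathbf K}=\mathbf K)\le C(\pi)\Big(\lambda\int_T^\infty\mathbb P(S>s)\,\mathrm ds\Big)^{-1/2}.$$

Under the assumptions of Theorem 2, $\mathbf K^*$ thus attains the optimal order $\lambda$. It also attains the optimal order under long memory. If $\mathbb P(S>s)\sim cs^{-\alpha}$ with $1<\alpha<2$, both bounds are governed by $\lambda T^{1-\alpha}$, and the recovery time has order $\lambda^{1/(\alpha-1)}$.

For the exponential trawl, on the event $\mathbf K^*=\mathbf K$ the complete-data maximum likelihood estimate of [14] is available exactly and without iteration.

### 5.2 The Exact Cost of an Unknown Trawl

Let $\mathcal Y$ be finite. Define $\tilde{\mathbf K}$ as a minimizer of
$$\min_{c\in\mathbb R}\sum_y\frac{(j_y+M_y-cN_y)^2}{N_y}\tag{3}$$
over integer vectors $\mathbf j$ with $\sum_yyj_y=Y_0$. It is defined arbitrarily if some $N_y=0$. This estimator also uses no parameters.

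Put $\mathbf k^\circ=\mathbf k-(\sum_yk_y)\pi$ and
$$p^\circ(\tau)=\mathbb P\left(2\langle\mathbf W,\mathbf k^\circ\rangle\le\|\mathbf k^\circ\|^2\text{ for all }\mathbf k\in\mathbb L\right).$$
For $\vartheta\ge0$, let $\mathbb P_\vartheta$ refer to the lifetime law $G_\vartheta(\mathrm ds)\propto e^{-\vartheta s}G(\mathrm ds)$. For the exponential trawl, this replaces $\phi$ by $\phi+\vartheta$.

**Theorem 4.** *Fix $\pi$, supported on finitely many positive sizes, and $G$, with a density and $\mathbb ES^2<\infty$. Let $\lambda\to\infty$ and $T/\lambda\to\tau\in(0,\infty)$. For each $b\ge0$,*
$$\mathbb P_\vartheta(\tilde{\mathbf K}=\mathbf K)\to p^\circ(\tau)\quad\text{uniformly in }0\le\vartheta\le b/\lambda.$$
*This limit is locally minimax, even among estimators that know $\nu$ and $G$ but not $\vartheta$:*
$$\lim_{b\to\infty}\ \limsup_{\lambda\to\infty}\ \sup_{\hat{\mathbf K}}\ \inf_{0\le\vartheta\le b/\lambda}\mathbb P_\vartheta(\hat{\mathbf K}=\mathbf K)=p^\circ(\tau).$$

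**Example 2.** Take the exponential trawl with $\phi=1$, $\pi(1)=2/3$ and $\pi(2)=1/3$. The lattice is generated by $\mathbf k=(2,-1)$, for which $\|\mathbf k\|^2=9$ and $\|\mathbf k^\circ\|^2=8$. Hence
$$p(\tau)=2\Phi\left(\tfrac32\sqrt\tau\right)-1,\qquad p^\circ(\tau)=2\Phi\left(\sqrt{2\tau}\right)-1 .$$
Asymptotically, not knowing the parameters lengthens the wait by the factor $9/8$. At $\lambda=60$, the limiting formula $p^\circ$ reaches $0.99$ at $T\approx200$. By Proposition 1, the bounds of [14] need $T>10^{15}$ to meet with that probability.

## 6 Conclusion

For non-negative processes with finite-variance sizes and lifetimes, the initial values can be recovered in time of order $\lambda$ without knowing the model. Unless the lifetime law is purely singular, no filter or smoother improves this order. With negative events and unknown parameters the time can rise to $\lambda^2$, because a shift of level is then almost the same as a change in the Lévy measure. We have not determined the limiting success probability on that scale.

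## Appendix: Proofs and Derivations

### A.1 Preliminaries

We use the Mecke formula and multiple Poisson integrals $I_n$ as in [8, Chs. 4, 12, 18]. For a Poisson process with finite intensity $\gamma$, integrals of different orders are orthogonal, and $\mathbb EI_n(q)^2=n!\int q^2\mathrm d\gamma^n$ for symmetric $q$. For $-1\le\varphi\le0$, the product over the points $z$ of the process satisfies
$$\mathbb E\Big[I_n(q)\prod_z(1+\varphi(z))\Big]=e^{\int\varphi\,\mathrm d\gamma}\int q\,\varphi^{\otimes n}\,\mathrm d\gamma^n.\tag{4}$$

A point $(a,x)$ contributes $\ell(a,x)/T$ to the time average of (1), where
$$\ell(a,x)=\int_0^T\left(1_{\{a\le t\}}-1_{\{a+x\le t\}}\right)\mathrm dt.$$
This function has the sign of $x$, and it equals $x$ when both jumps lie in $[0,T]$. Moreover
$$|\ell|\le\min(|x|,T),\qquad\int\ell\,\mathrm da=Tx,\qquad\int\ell^2\,\mathrm da\le T|x|\min(|x|,T).\tag{5}$$

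Finally, for probability measures $Q_0,\dots,Q_n$ and disjoint events $E_0,\dots,E_n$,
$$\min_jQ_j(E_j)\le\frac1{n+1}+\max_{j<n}d_{\mathrm{TV}}(Q_j,Q_{j+1}).\tag{6}$$
Indeed, in terms of densities, $\sum_jQ_j(E_j)\le\int\max_jq_j\le\int\big(q_0+\sum_{j<n}(q_{j+1}-q_j)^+\big)$.

### A.2 Proof of Proposition 1

Suppose $C_t^{(y)}<n$ for some $t\in[0,T]$. Then either $C_T^{(y)}<n$, or some size $y$ arrival in $(0,T]$ finds fewer than $n$ such events alive. By the Mecke formula,
$$\mathbb P\Big(\min_{0\le t\le T}C_t^{(y)}<n\Big)\le(1+\lambda T)\,\mathbb P(\mathrm{Poisson}(\rho)<n).\tag{7}$$
Taking $n=1$ proves part 1.

For part 2, describe each of the paths $C^{(y)}$ and $C^{(y')}$ by its initial value and its upward and downward jump times. Its law has a density with respect to counting measure times Lebesgue measure. This density is positive at almost every non-negative path, because matching departures to events in order of arrival contributes a positive term.

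Let
$$E'=E\cap\{\hat{\mathbf K}=\mathbf K\}\cap\Big\{\min_{0\le t\le T}C_t^{(y)}\ge y'\Big\}.$$
Adding $y\mathbf 1^{(y')}-y'\mathbf 1^{(y)}$ to the paths preserves the reference measure and the data. On $E'$ it also preserves non-negativity. It maps $E'$ into the null event $E\cap\{\hat{\mathbf K}\ne\mathbf K\}$. Hence $\mathbb P(E')=0$, and (7) with $n=y'$ completes the proof. ∎

### A.3 Proof of Theorem 1

Let $f_0,f_1$ be probability densities on $(0,\infty)$ that are bounded by a multiple of $e^{-\beta x}$. Let $1/\kappa$ be the sum of their means. Take a stationary alternating renewal process whose on-periods have density $f_1$ and whose off-periods have density $f_0$. Let $\xi$ be the point process of pairs $(t,x)=(\text{start},\text{length})$ of the on-periods that meet $[0,T]$. Its intensity is
$$\gamma(\mathrm dt,\mathrm dx)=\kappa f_1(x)1_{\{-x\le t\le T\}}\,\mathrm dt\,\mathrm dx .$$
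Let $\Pi_r$ denote a Poisson process with intensity $r\gamma$, independent of $\xi$.

**Lemma 1.** *For all $r,T\ge1$, we have $d_{\mathrm{TV}}(\Pi_{r-1}+\xi,\ \Pi_r)\le C(f_0,f_1)\sqrt T/r$.*

*Proof.* We may assume that $r$ is large, as otherwise the bound is trivial.

**Step 1: the renewal density.** Measured from the end of an on-period, later on-periods start with intensity $u=\sum_{j\ge0}f_0*(f_1*f_0)^{*j}$. Set $u=0$ on the negative axis. We claim that, for some $\eta\in(0,\beta/2)$,
$$\int_0^\infty(u(s)-\kappa)^2e^{\eta s}\,\mathrm ds<\infty.\tag{8}$$
This is a version of the exponential renewal estimate of Stone [15].

The Laplace transform of $u$ is $\hat u=\hat f_0/(1-\hat f_0\hat f_1)$. On $\operatorname{Re}z\ge-\beta/2$ the $\hat f_i$ are analytic and tend to zero at infinity, so the denominator has finitely many zeros there. On $\operatorname{Re}z\ge0$ its only zero is $z=0$, where its derivative is $1/\kappa$. For small $\eta$, the function $\hat u(z)-\kappa/z$ is therefore analytic on $\operatorname{Re}z\ge-\eta$, and bounded there by $C(|\hat f_0(z)|+(1+|z|)^{-1})$. It thus belongs to the Hardy space $H^2$ of that half-plane, and the Paley–Wiener theorem gives (8).

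**Step 2: the likelihood ratio.** For points $z_i=(t_i,x_i)$ with $t_1<\dots<t_n$, put
$$w_{ij}=u(t_j-t_i-x_i)/\kappa-1,\qquad i<j.$$
By the renewal property, the $n$-th factorial moment measure of $\xi$ has density
$$\varrho_n=\prod_{i<n}(1+w_{i,i+1})$$
with respect to $\gamma^n$. Here $\varrho_n$ is extended symmetrically, and $\varrho_0=\varrho_1=1$. Define
$$q_n=\sum_{J\subseteq\{1,\dots,n\}}(-1)^{n-|J|}\varrho_{|J|}(z_J),\qquad L=\sum_{n\ge0}\frac{r^{-n}}{n!}I_n(q_n),$$
where the integrals are with respect to $\Pi_r$. Steps 3 and 4 show that
$$\mathbb EL^2=\sum_{n\ge0}r^{-n}\int_{t_1<\dots<t_n}q_n^2\,\mathrm d\gamma^n\tag{9}$$
is finite, so the series for $L$ converges in $L^2$. By (4), for $-1\le\varphi\le0$,
$$\begin{aligned}\mathbb E\Big[L\prod_{z\in\Pi_r}(1+\varphi(z))\Big]&=e^{r\int\varphi\,\mathrm d\gamma}\sum_n\frac1{n!}\int q_n\varphi^{\otimes n}\mathrm d\gamma^n\\&=e^{(r-1)\int\varphi\,\mathrm d\gamma}\sum_n\frac1{n!}\int\varrho_n\varphi^{\otimes n}\mathrm d\gamma^n\\&=\mathbb E\prod_{z\in\Pi_{r-1}+\xi}(1+\varphi(z)).\end{aligned}$$
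The series converge absolutely, because the number of points of $\xi$ has all exponential moments. Generating functionals determine finite signed measures. So $L$ is the density of the law of $\Pi_{r-1}+\xi$ with respect to that of $\Pi_r$.

**Step 3: cancellation.** Expand the products in $q_n$. Each monomial is $\prod_{(i,j)\in A}w_{ij}$, where $A$ is a set of arcs $i<j$ whose open intervals are disjoint. A set $J$ produces this monomial exactly when it contains all the endpoints of $A$ and no index strictly inside an arc.

If some index lies in no closed arc, it may be put in $J$ or left out, and the terms cancel. Only sets $A$ that cover every index remain, each with coefficient $\pm1$. Such a set is determined by labelling each index as interior, as an endpoint that starts an arc, or as an endpoint that does not. There are thus at most $3^n$ of them, and Cauchy–Schwarz gives
$$q_n^2\le3^n\sum_{A\text{ covering}}\ \prod_{(i,j)\in A}w_{ij}^2.\tag{10}$$

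**Step 4: summation.** Put $\epsilon=3/r$ and insert (10) into (9). Split each $A$ into maximal strings of arcs joined at their endpoints. Let $\Gamma$ be the total weight of a single string, where each point carries $\epsilon\gamma$ and each arc carries $w^2$. Strings are ordered from left to right, so configurations with $j$ strings contribute at most $\Gamma^j/j!$. Hence $\mathbb EL^2\le e^\Gamma$.

Summing over the interior points of an arc from $(t,x)$ to a point at time $t'$ gives a factor of at most $e^{\epsilon\kappa(t'-t)}$. Take $r$ so large that $\epsilon\kappa\le\eta$. By (8), integrating the arc over $t'>t$ gives at most
$$\int_0^xe^{\eta s}\mathrm ds+e^{\eta x}\int_0^\infty\Big(\frac{u(s)}\kappa-1\Big)^2e^{\eta s}\mathrm ds\le(x+C)e^{\eta x}=:D(x).$$
We keep the restriction $-x\le t\le T$ only for the first point of the string. Summing over the number $l\ge1$ of arcs gives, for large $r$,
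$$\Gamma\le\int(T+x)f_1(x)D(x)\,\mathrm dx\ \sum_{l\ge1}(\epsilon\kappa)^{l+1}\Big(\int f_1D\Big)^{l-1}\le\frac{CT}{r^2}.$$
The lemma follows from $d_{\mathrm{TV}}\le\min\{1,\frac12(e^\Gamma-1)^{1/2}\}$. ∎

We now prove the bound of Theorem 1 for $k=1$ and any $r\ge1$. Put
$$\kappa=\int\delta^+=\int\delta^-,\qquad f_1(s)=\frac{\delta(m+s)}\kappa,\qquad f_0(s)=-\frac{\delta(m-s)}\kappa\qquad(s>0).$$
By (2), $f_0$ and $f_1$ are exponentially bounded probability densities whose means add up to $1/\kappa$. Let $[a_i,b_i)$, $i\in\mathbb Z$, be the on-periods of the corresponding stationary process, and define
$$\xi^+=\{(a_i,\ b_i+m-a_i)\}_i,\qquad\xi^-=\{(a_i,\ b_{i-1}+m-a_i)\}_i .$$
The first is the image of the on-periods under $(t,s)\mapsto(t,m+s)$. The second is the image of the off-periods under $(t,s)\mapsto(t+s,m-s)$. Their intensities are therefore $\delta^\pm(x)\,\mathrm da\,\mathrm dx$. The paths that they generate through (1) differ by
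$$\sum_i1_{\{b_{i-1}+m\le t<b_i+m\}}=1\qquad\text{for every }t.$$

Let $\Xi$ be an independent Poisson process with intensity $\mathrm da\,(H-\delta^-)(\mathrm dx)$. The path of $\Xi+\xi^+$ is then exactly the path of $\Xi+\xi^-$ plus $1$.

Since $H-\delta^-\ge(r-1)|\delta|$, we can split off from $\Xi$ a Poisson component with intensity $(r-1)\delta^+$, or one with intensity $(r-1)\delta^-$. Only periods that meet $[-|m|,T+|m|]$ affect the paths on $[0,T]$. Apply Lemma 1 on this interval, once as stated and once with the two kinds of period exchanged. It shows that the path of $\Xi+\xi^+$ is within $C\sqrt T/r$ of $Z^{H+\delta}$, and that the path of $\Xi+\xi^-$ is within $C\sqrt T/r$ of $Z^H$. This settles $k=1$.

For general $k$, we have $H+j\delta\ge(r/2)|\delta|$ for every integer $j$ between $0$ and $k$. Apply the case $k=1$ to each of the $|k|$ consecutive pairs. ∎

### A.4 Proof of Theorems 2 and 4

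Let $B$ be a Lebesgue-null Borel set that carries the singular parts of $G$ and $\check G$. Let $m_y$ attain the minimum that defines $v_y$. The $|m_y|$ are bounded by the mean of the normalized absolutely continuous part of $G$. Let $\mathbb L_n$ consist of the vectors in $\mathbb L$ supported on $y\le n$.

In Theorem 4 we take $B=\emptyset$ and $n\ge\max\mathcal Y$. There $m_y=\mu$ and $v_y=\pi(y)\sigma^2$, where $\sigma^2=\operatorname{Var}S$. The map $\mathbf u\mapsto\mathbf u^\circ$ is then the projection orthogonal to $\pi$ for $\langle\cdot,\cdot\rangle$.

#### Attaining the limit in Theorem 2

By the Mecke formula, almost surely no two distinct points $(a,x),(a',x')$ satisfy $a'+x'-a\in B$. So the points with $x\in B$ and both jumps in $(0,T]$ can be read from the data. They are the pairs of an upward and a downward jump of $Y^{(y)}$ whose time difference lies in $B$.

Let $\psi_y=0$ at such points, and let $\psi_y(a,x)=m_y1_{(0,T]}(a)-\ell(a,x)$ elsewhere. Summing over the points of $Y^{(y)}$, put
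$$\varepsilon_y=\frac1T\Big(\sum\psi_y-\mathbb E\sum\psi_y\Big).$$
The quantity $T^{-1}\sum\psi_y$ equals $m_yN_y/T-M_y-K_y$, less the contribution of the identified points. Hence $K_y+\varepsilon_y$ is observable.

By (5), $T^{-1}\int\psi_y^2\,\mathrm da\le2(m_y^2+x^2)$. For fixed $x$, the left side tends to $(x-m_y)^21_{B^c}(x)$. Dominated convergence gives
$$\operatorname{Var}\varepsilon_y=\frac\lambda T\int\Big(\frac1T\int\psi_y^2\,\mathrm da\Big)H_y(\mathrm dx)\to\frac{v_y}\tau,\qquad\operatorname{Var}\varepsilon_y\le CH_y(\mathbb R).$$
Since $|\psi_y|\le|m_y|+|x|$, the same domination gives Lindeberg's condition. The $\varepsilon_y$ are independent, so $(\varepsilon_y)_{y\le n}$ converges in law to $(W_y)_{y\le n}$.

For $y>n$, estimate $K_y$ by rounding $K_y+\varepsilon_y$. By Chebyshev's inequality, the chance of any error is at most $C\sum_{y>n}H_y(\mathbb R)$. For $y\le n$, choose the integer vector nearest to $(K_y+\varepsilon_y)_{y\le n}$ in the norm $\|\cdot\|$, subject to the total being $Y_0$. If the rounding was correct, this choice is correct whenever $2\langle\boldsymbol\varepsilon,\mathbf k\rangle<\|\mathbf k\|^2$ for all non-zero $\mathbf k\in\mathbb L_n$. These inequalities define an open set of Gaussian probability at least $p(\tau)$. Letting $\lambda\to\infty$ and then $n\to\infty$ shows that the lower limit of the best success probability is at least $p(\tau)$.

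#### Attaining the limit in Theorem 4

Take any sequence $\vartheta\in[0,b/\lambda]$, and let $\mu_\vartheta$ be the mean of $G_\vartheta$. The density $\mathrm dG_\vartheta/\mathrm dG$ is uniformly bounded and tends to $1$. The argument above therefore shows that the centred variables $\varepsilon_y=\mu_\vartheta N_y/T-\bar Y^{(y)}$ converge jointly to $\mathbf W$.

At $\mathbf j=\mathbf K+\mathbf k$, criterion (3) equals
$$\min_c\sum_y\frac{(k_y-\varepsilon_y-cN_y)^2}{N_y}.$$
This is a quadratic form in $\mathbf k-\boldsymbol\varepsilon$. Since $N_y/(\lambda T)\to\pi(y)$ in probability, $\lambda T/\sigma^2$ times this form converges in probability to $\mathbf u\mapsto\|\mathbf u^\circ\|^2$. The limit is positive definite on the span of $\mathbb L$, because $\sum_yy\pi(y)>0$. As $\boldsymbol\varepsilon$ is tight, only finitely many $\mathbf k$ compete with $\mathbf 0$ outside an event of arbitrarily small probability. Finally,
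$$\|(\mathbf k-\mathbf W)^\circ\|^2-\|\mathbf W^\circ\|^2=\|\mathbf k^\circ\|^2-2\langle\mathbf W,\mathbf k^\circ\rangle,$$
and ties have probability zero. So the success probability tends to $p^\circ(\tau)$.

#### No estimator does better

**Step 1: reduction to complete data.** For large $c$, let $h_{y,c}=\min(h_y,c)1_{[-c,c]}$. Define $m_{y,c}$ and $v_{y,c}$ from $h_{y,c}$ as $m_y$ and $v_y$ were defined from $h_y$. For $y\le n$ put
$$\delta_y(x)=(x-m_{y,c})\,h_{y,c}(x)/v_{y,c}.$$
This function satisfies (2). We can write $\delta_y=s_yH_y$, with $s_y$ bounded and zero on $B$. By dominated convergence,
$$s_y\to(x-m_y)1_{B^c}(x)/v_y\quad\text{in }L^2(H_y)\text{ as }c\to\infty.\tag{11}$$

Fix a finite set $F\subset\mathbb L_n$. For Theorem 2 put $b_{\mathbf k}=0$. For Theorem 4 put $b_{\mathbf k}=b_*+\sum_yk_y/\sigma^2$, with $b_*$ so large that $b_{\mathbf k}\ge0$ on $F$, and take $b\ge\max_Fb_{\mathbf k}$. Let $H_{y,\mathbf k}$ be $H_y$ with $G$ replaced by $G_{b_{\mathbf k}/\lambda}$.

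Let $P_{\mathbf k}$ be the joint law of independent Poisson processes with intensities $\mathrm da\,(\lambda H_{y,\mathbf k}+k_y\delta_y)(\mathrm dx)$. We keep only those points for which the interval between $a$ and $a+x$ meets $[0,T]$. For given $x$, the values of $a$ that are kept form a set of length $T+|x|$. The components with $y>n$ are unperturbed.

For large $\lambda$ we have $H_{y,\mathbf k}\ge H_y/2$ on $[-c,c]$, so Theorem 1 applies with $r$ of order $\lambda$. Adding $\mathbf k$ to the paths leaves the data unchanged. Therefore, uniformly over estimators,
$$\mathbb P_{b_{\mathbf k}/\lambda}(\hat{\mathbf K}=\mathbf K)=P_{\mathbf k}(\mathbf K-\hat{\mathbf K}=\mathbf k)+O(\sqrt T/\lambda).$$
The events on the right are disjoint as $\mathbf k$ varies. Hence
$$\min_{\mathbf k\in F}\mathbb P_{b_{\mathbf k}/\lambda}(\hat{\mathbf K}=\mathbf K)\le\frac1{|F|}\int\max_{\mathbf k\in F}\mathrm dP_{\mathbf k}+o(1).\tag{12}$$

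**Step 2: the Gaussian limit.** Let $r_{y,\mathbf k}$ be the density of $\lambda H_{y,\mathbf k}+k_y\delta_y$ with respect to $\lambda H_y$. Then
$$\lambda(r_{y,\mathbf k}-1)\to\zeta_{y,\mathbf k}:=k_ys_y-b_{\mathbf k}(x-\mu),\qquad|r_{y,\mathbf k}-1|\le C\min\Big(1,\frac{1+|x|}\lambda\Big).$$
For a probability vector $(\alpha_{\mathbf k})_{\mathbf k\in F}$, the Hellinger transform of these Poisson laws is
$$\int\prod_{\mathbf k}(\mathrm dP_{\mathbf k})^{\alpha_{\mathbf k}}=\exp\Big\{-\sum_{y\le n}\int\lambda(T+|x|)\Big(\sum_{\mathbf k}\alpha_{\mathbf k}r_{y,\mathbf k}-\prod_{\mathbf k}r_{y,\mathbf k}^{\alpha_{\mathbf k}}\Big)H_y(\mathrm dx)\Big\}.$$
The inner bracket lies between $0$ and $C\max_{\mathbf k}(r_{y,\mathbf k}-1)^2$, so the integrand is at most $C(1+|x|)^2$. By Taylor expansion and dominated convergence, the transform tends to
$$\exp\Big\{-\frac14\sum_{\mathbf k,\mathbf l}\alpha_{\mathbf k}\alpha_{\mathbf l}D_{\mathbf k\mathbf l}^2\Big\},\qquad D_{\mathbf k\mathbf l}^2=\tau\sum_{y\le n}\int(\zeta_{y,\mathbf k}-\zeta_{y,\mathbf l})^2\,\mathrm dH_y .$$
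This is the transform of Gaussian laws with identity covariance whose means are at distances $D_{\mathbf k\mathbf l}$.

For a finite parameter set, pointwise convergence of Hellinger transforms implies convergence of the experiments, and hence of their Bayes risks for bounded losses [9, Chs. 2–3]. So the right side of (12) tends to the best average probability of identifying $\mathbf k\in F$ in this Gaussian family. That probability is continuous in the distances.

Now let $c\to\infty$. By (11), $D_{\mathbf k\mathbf l}^2$ tends to $\tau\|\mathbf k-\mathbf l\|^2$ in Theorem 2, and to $\tau\|\mathbf k^\circ-\mathbf l^\circ\|^2$ in Theorem 4. These are the experiments that observe $\mathbf k+\mathbf W$ and $\mathbf k^\circ+\mathbf W$ respectively. In each of them the best rule chooses the nearest mean.

**Step 3: enlarging $F$.** Fix a finite set $F_0\subset\mathbb L$, and choose $n$ with $F_0\subset\mathbb L_n$. Let $F$ run through growing cubes in a basis of $\mathbb L_n$. The proportion of $\mathbf k\in F$ with $\mathbf k+F_0\subset F$ tends to one. For such $\mathbf k$, the nearest-mean rule succeeds with probability at most
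$$\mathbb P\left(2\langle\mathbf W,\mathbf l\rangle\le\|\mathbf l\|^2\text{ for all }\mathbf l\in F_0\right),$$
with $\mathbf l^\circ$ in place of $\mathbf l$ in Theorem 4. Letting $F_0$ increase to $\mathbb L$ gives $p(\tau)$ and $p^\circ(\tau)$. ∎

### A.5 Proof of Theorem 3

#### The right-hand inequality

We may assume that $\lambda$ is large. Fix $G\in\mathcal G$ with density $g$, extended by zero to the negative axis. The function $\delta(x)=(g(x)-g(-x))/(2\mu)$ satisfies (2) with $m=0$. Put $\mathbf k=y_2\mathbf 1^{(y_1)}-y_1\mathbf 1^{(y_2)}\in\mathbb L$ and
$$\nu_j(\pm y)=\lambda\pi(\pm y)\mp\frac{jk_y}{2\mu},\qquad j=0,1,\dots,\lfloor c\lambda\rfloor .$$
For small $c>0$, all the $\nu_j$ belong to $\mathcal N_\lambda$. Under $\nu_j$ we have $Y^{(y)}=Z^{\lambda H_y-jk_y\delta}$. For $y\in\{y_1,y_2\}$, the measure in the superscript is at least $c'\lambda|\delta|$, where $c'>0$ does not depend on $j$ or $\lambda$.

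Let $Q_j$ be the law under $\nu_j$ of the shifted paths $(Y^{(y)}+jk_y)_y$. Theorem 1 gives $d_{\mathrm{TV}}(Q_j,Q_{j+1})\le C\sqrt T/\lambda$. Also
$$Q_j(\mathbf K-\hat{\mathbf K}=j\mathbf k)=\mathbb P_{\nu_j,G}(\hat{\mathbf K}=\mathbf K).$$
By (6), the smallest of these probabilities is at most $1/(c\lambda)+C\sqrt T/\lambda$. Since $T\ge1$, this proves the inequality.

#### The left-hand inequality

We may assume that $T\ge\lambda^2$. Fix $y$, and put $\theta=\nu(y)-\nu(-y)$ and $\Lambda_y=\nu(y)+\nu(-y)$. By (5), $\bar Y^{(y)}$ has mean $\theta\mu$ and variance at most $\Lambda_y\mathbb ES^2/T$. We estimate $\theta\mu$ from the jumps alone.

For $i=1,2$, let $\omega_i(x)=\operatorname{sgn}(x)e^{-i|x|}$ and
$$U_i=\frac1T\sum\omega_i(t^--t^+),$$
where the sum is over all upward jump times $t^+$ and downward jump times $t^-$ of $Y^{(y)}$ in $(0,T]$.

Pairs of jumps from the same event contribute a term with mean $\theta\,\mathbb E[(1-S/T)^+e^{-iS}]$. This is within $\Lambda_y/T$ of $\theta\,\mathbb Ee^{-iS}$. The variance of this term is at most $\Lambda_y/T$.

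Pairs from different events contribute $T^{-1}\sum_{z\ne z'}q(z,z')$, where
$$q\big((a,x),(a',x')\big)=\omega_i(a'+x'-a)\,1_{\{a,\ a'+x'\in(0,T]\}}.$$
Both kinds of jump occur at rate $\Lambda_y$, and $\omega_i$ is odd, so this sum has mean zero. It equals $I_1(q_1+q_2)+I_2(q_{\rm sym})$, where $q_1$ and $q_2$ are the integrals of $q$ over one argument and $q_{\rm sym}$ is its symmetrization. We have
$$\int_0^T\omega_i(t-a)\,\mathrm dt=\frac{e^{-ia}-e^{-i(T-a)}}i,\qquad0\le a\le T.$$
Hence $q_1$ and $q_2$ have squared $L^2$ norms at most $\Lambda_y^3$, while $q$ has squared norm at most $\Lambda_y^2T$. The variance of the sum is therefore at most $4\Lambda_y^3+2\Lambda_y^2T$. As $\Lambda_y\le2\lambda\le2T$, we conclude that
$$\mathbb E\left(U_i-\theta\,\mathbb Ee^{-iS}\right)^2\le C\lambda\Lambda_y/T.$$

There is a Lipschitz function $\Psi$ such that $\Psi(\theta\,\mathbb Ee^{-S},\theta\,\mathbb Ee^{-2S})=\theta\mu$ for all $\theta$ and all $G\in\mathcal G$. For a single $G$, a linear function will do. For the exponential family, take $\Psi(u_1,u_2)=u_1\chi(u_2/u_1)$ and $\Psi(0,\cdot)=0$. Here $\chi$ is smooth and compactly supported, and it satisfies
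$$\chi\Big(\frac{\phi+1}{\phi+2}\Big)=\frac{\phi+1}{\phi^2}$$
on the given interval of $\phi$.

The observable quantity $\Psi(U_1,U_2)-M_y$ differs from $K_y$ by $\Psi(U_1,U_2)-\bar Y^{(y)}$, which has mean square at most $C\lambda\Lambda_y/T$. Round it to the nearest integer. By Chebyshev's inequality and $\sum_y\Lambda_y\le2\lambda$, the probability of any error is at most $C\lambda^2/T$. ∎

The statistic $\bar Y^{(y)}-\Psi(U_1,U_2)$ increases by exactly $1$ when $1$ is added to the path of $Y^{(y)}$. This proves the sharpness asserted in Example 1.

### A.6 Proof of Proposition 2

The variables $\varepsilon_y=\mu N_y/T-\bar Y^{(y)}$ are independent and centred. Since $\ell\ge0$ here, (5) gives
$$\operatorname{Var}\varepsilon_y\le\nu(y)V,\qquad V=\frac{\mathbb E[S\min(S,T)]+\mu^2}{T}.$$
There is at least one arrival in $(0,T]$, except with probability $e^{-\lambda T}$. In that case
$$\frac{N_y}{\sum_zzN_z}\bar Y-M_y=K_y+\varepsilon_y-\frac{N_y}{\sum_zzN_z}\sum_zz\varepsilon_z,$$
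and the ratio lies in $[0,1]$. So $\mathbf K^*=\mathbf K$ if every $|\varepsilon_y|<1/4$ and $|\sum_zz\varepsilon_z|<1/4$. By Chebyshev's inequality, this fails with probability at most $16\lambda V(1+m_2)\le32m_2\lambda V$.

For the converse, the number of size $y$ events alive throughout $[0,T]$ is Poisson with mean $\rho_y=\nu(y)\int_T^\infty\mathbb P(S>s)\,\mathrm ds$. It is independent of all other events, and it enters the path of $Y^{(y)}$ as an additive constant. The $\chi^2$ divergence of $\mathrm{Poisson}(\rho_y)+1$ from $\mathrm{Poisson}(\rho_y)$ is $1/\rho_y$.

Fix a non-zero $\mathbf k\in\mathbb L$, and let $Q_j$ be the law of $(Y^{(y)}+jk_y)_y$. Then
$$d_{\mathrm{TV}}(Q_j,Q_{j+1})\le\sum_y|k_y|\rho_y^{-1/2}.$$
Apply (6) to the events $\{\mathbf K-\hat{\mathbf K}=j\mathbf k\}$, and let $n\to\infty$. ∎
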